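# The price of affine invariance: worst-case r-order of deterministic quasi-Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method is invariant under linear transformations of both the variables and the equations. The adjoint update analysed by Griewank, Schlenkrich and Walther keeps only one of these invariances. It attains the r-order $\rho_n$, where $\rho_n^n(\rho_n-1)=1$ and $\rho_n-1\sim\ln(n)/n$. We determine, up to a constant factor, what it costs to keep both. On the class of problems with Lipschitz Jacobian and good initial data, every deterministic, fully invariant method based on function values has worst-case order at most $2^{2/n}$ per evaluation, whatever its memory. A bound $1+O(1/n)$ persists if $p$ tangents and $q$ adjoints are allowed at each point, with $p+q$ at most a fixed fraction of $n$. An invariant derivative-free method attains the worst-case order $2^{1/(n+1)}$, whereas $\rho_n$ can be attained with the help of an inner product. The obstruction concerns uniformity only. We give a fully invariant, derivative-free rank one method with r-order at least $\rho_n$ on each individual problem of the class, without any independence assumption.

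**Keywords:** nonlinear equations, R-order, quasi-Newton methods, affine invariance, lower bounds, Automatic Differentiation

## 1 Affine invariance of quasi-Newton methods

We want to solve
$$F(x_*)=0,\qquad F:\mathbb R^n\to\mathbb R^n,$$
given a starting point $x_0$ and a non-singular approximation $A_0$ of the Jacobian. The triple $(F,x_0,A_0)$ is called a *problem*. By a *method* we mean any instance of the following scheme, carried out in exact arithmetic.

**Algorithm 1 (General iteration)** *For $k=0,1,2,\dots$ make one call at the point $x_k$. The call asks for the value $F(x_k)$, a tangent $F'(x_k)v$, or an adjoint $\sigma^TF'(x_k)$. The point $x_k$ for $k\ge1$, the kind of call, and the vector $v$ or $\sigma$ are arbitrary deterministic functions of $x_0$, $A_0$ and the $k$ preceding answers.*

An approximation returned after $k$ calls can always be taken as $x_k$. A method is *affine invariant* if, for all non-singular $S,T$ and all $\bar x$, it generates the points $T^{-1}(x_k-\bar x)$ on the problem
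$$\big(SF(T\,\cdot+\bar x),\ T^{-1}(x_0-\bar x),\ SA_0T\big).$$

Newton's method has this property. The sequential secant method [Wol59] is invariant as well. It has r-order at least $\rho_n$, the positive root of $\rho^n(\rho-1)=1$, provided its steps are uniformly linearly independent [OR00]. Its stabilized versions [GS76, GS78] monitor this independence with an inner product. Each of Broyden's two updates [Bro65] uses an inner product on one side and is invariant only on the other, see [Deu04, Gri12]. For Broyden's method Gay [Gay79] proved the r-order $2^{1/(2n)}$.

The same pattern recurs for updates based on Automatic Differentiation. The two-sided rank one formula of [GW02] respects both invariances, but its denominator may vanish. The adjoint tangent update uses an inner product on the range. In return it has bounded deterioration, and Griewank, Schlenkrich and Walther [GSW06] proved that it attains $\rho_n$ without any independence assumption. One of their motives was to avoid the scaling dependence that comes with enforcing independence. In convex minimization the question does not arise in this form, because a positive definite $A_0$ supplies an inner product. See [KMT27] for recent explicit rates in that setting.

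We ask whether the remaining inner product is needed. The answer depends on whether the convergence estimate is to hold problem by problem or uniformly over a class.

**Definition 2 (Admissible problems, uniform order)** *Let $\delta=1/16$ and $G(x)=x-A_0^{-1}F(x)$. A problem is admissible for a norm $\|\cdot\|$ if $F$ is continuously differentiable and has a root $x_*$ with $\|x_0-x_*\|\le1$ such that*
$$\|G'(x)\|\le\delta,\qquad \|G'(x)-G'(\tilde x)\|\le\delta\|x-\tilde x\| \tag{1}$$
*on the closed unit ball about $x_*$. For a given method let $\mathcal E_k$ be the supremum of $|x_k-x_*|$ over all problems admissible for the Euclidean norm $|\cdot|$. The uniform order of the method is*
$$\liminf_{k\to\infty}\ \max\{1,-\ln\mathcal E_k\}^{1/k}.$$
*The method is of type $(p,q)$ if, on every problem admissible for some norm, it asks for at most $p$ tangents and $q$ adjoints at any one point.*

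These are the usual local hypotheses in normalized form. If $F'$ is Lipschitz near a regular root and $(x_0,A_0)$ is close enough to $(x_*,F'(x_*))$, the problem is admissible for a multiple of the given norm.

For methods that use only function values we prove the following.

| | best uniform order | r-order attainable on each admissible problem |
|---|---|---|
| Euclidean norm may be used | at least $\rho_n$ | at least $\rho_n$ |
| affine invariant | between $2^{1/(n+1)}$ and $2^{1/\lceil n/2\rceil}$ | at least $\rho_n$ |

By [GSW06, Lemma 4] we have $\rho_n^n=1/(\rho_n-1)\sim n/\ln n$. So with an inner product, $n$ evaluations asymptotically multiply the number of guaranteed digits by about $n/\ln n$. Without one, the factor is at most $4$. We know of no earlier result showing that invariance lowers the attainable order.

## 2 Main Result

In this section we show that an affine invariant method of type $(p,q)$ has uniform order at most $2^{1/\mu}$ whenever the integers $p,q,\mu$ satisfy
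$$p\ge1,\qquad q\ge0,\qquad \mu\ge1,\qquad 2(\mu-1)+p+q\le n. \tag{2}$$

We answer the calls first and construct the problem and the norm afterwards. Only a projection $\pi x$ of the variables will have appreciable weight in that norm. The answers receive very large components in $\ker\pi$, so that a slight tilt of $\pi$ changes the meaning of the latest answers completely. The method can still combine these answers linearly, but a shift matrix delays the effect of doing so.

Adaptive answers and chains of this kind are familiar from the complexity theory of optimization [NY83]. Moving a root by a perturbation that vanishes at all earlier points goes back at least to [BWW73]. The new ingredient is the tilting of $\pi$.

We take $x_0=0$ and $A_0=I$, so that calls to $F$ are equivalent to calls to $G$. Values and tangents are called *forward calls*. A forward call acts on a map $g$ by $\ell(g)=g(x)$ or $\ell(g)=g'(x)v$. We write $a=\ell(\mathrm{id})$, which is $x$ or $v$, and denote the answer by $z$. An adjoint call is a pair $(x,w)$ with a row vector $w$. Its answer $b$ stands for $wG'(x)$.

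A call is *redundant* if it repeats a value, or if its vector is a linear combination of those in earlier calls of the same kind at the same point. Such calls are answered by repetition or linearity. A *record* consists of the finite set $X$ of points called so far and the non-redundant calls with their answers. It is *compatible* if
$$wz=bv\quad\text{for every tangent and adjoint recorded at the same point.} \tag{3}$$
Let $V_x$ be the span of the tangent directions recorded at $x$.

Put $L=\mu-1$, $m=L+p$ and $\alpha=\delta/2$. On $\mathbb R^m$ let $Z$ be the shift with $Ze_i=e_{i+1}$ and $Ze_m=0$. Let $P:\mathbb R^m\to\mathbb R^p$ select the last $p$ coordinates, and let $\mathcal R_j=\operatorname{span}\{e_1,\dots,e_j\}$. Then $P\mathcal R_L=0$. By $\|\cdot\|_{C^2}$ we denote the largest of the suprema of the Euclidean operator norms of the derivatives of order $0,1,2$. Fix $\psi\in C_c^\infty(\mathbb R^q,\mathbb R^q)$ with $\psi(u)=u$ near $0$.

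**Definition 3 (Model)** *A model $(\pi,Q,h,\Lambda)$ consists of a linear surjection $\pi:\mathbb R^n\to\mathbb R^m$, a linear injection $Q:\mathbb R^q\to\mathbb R^n$ with $\pi Q=0$, and maps $h\in C_c^\infty(\mathbb R^p,\mathbb R^m)$ and $\Lambda\in C_c^\infty(\mathbb R^p,\mathbb R^{q\times q})$ with*
$$\|h\|_{C^2}<\delta/4,\qquad \|(s,u)\mapsto\Lambda(s)\psi(u)\|_{C^2}<\delta/8 .$$
*Write $\varphi=P\pi$ and $U=\operatorname{range}Q$. The model fits a record if all recorded forward and adjoint calls satisfy*
$$\pi z=\alpha Z\pi a+\ell(h\circ\varphi),\qquad bQ=wQ\,\Lambda(\varphi x). \tag{4}$$
*It separates the calls if $\varphi$ is injective on $X$ and on each $V_x$, and if at each point the rows $wQ$ of the recorded adjoints are linearly independent.*

For $q=0$ the objects $Q$, $\Lambda$ and $\psi$ are absent and $U=\{0\}$. Separation has two consequences that we use repeatedly. First, $V_x\cap U=\{0\}$. Second, the rows $w$ recorded at one point take any prescribed values on a suitable element of $U$.

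The *root* of a model is the solution $\zeta\in\mathbb R^p$ of
$$\zeta=Kh(\zeta),\qquad K=P(I-\alpha Z)^{-1}.$$
We have $|K|\le2$ and $|Ke_1|\ge\alpha^L$, and $Kh$ has Lipschitz constant at most $1/2$. Hence the root is unique, and the roots of two models satisfy
$$|\zeta-\tilde\zeta|\le4\sup|h-\tilde h|. \tag{5}$$

The first auxiliary result turns a model into a problem.

**Lemma 4** *Suppose a model fits a compatible record and separates its calls. Then there are a map $G\in C^\infty(\mathbb R^n,\mathbb R^n)$ that produces all recorded answers and an inner product norm for which $(\mathrm{id}-G,0,I)$ is admissible. Moreover, (1) holds on all of $\mathbb R^n$, and $\|x-x_*\|\ge|\varphi x-\zeta|$ for all $x$.*

**Proof:** Choose linear coordinates $x=(\xi,y,u)$ with $\xi=\pi x$ and $Qu=(0,0,u)$. By separation and Hermite interpolation there is a smooth, compactly supported $f$ such that $\ell(f\circ\varphi)$ is the $y$-component of $z$ for every forward call. Put
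$$G_0(x)=\big(\alpha Z\xi+h(P\xi),\ f(P\xi),\ \Lambda(P\xi)u\big).$$
By (4), each defect $z-\ell(G_0)$ lies in $U$, and each defect $b-wG_0'(x)$ vanishes on $U$.

For $x\in X$ define a linear map $C_x:\mathbb R^n\to U$ as follows. It vanishes on $U$. On $V_x$ it is given by $C_xv=z-G_0'(x)v$. On a complement of $V_x\oplus U$ we choose it so that
$$wC_x=b-wG_0'(x)$$
for all adjoints recorded at $x$, which is possible by separation. This identity also holds on $U$, where both sides vanish, and on $V_x$, by (3).

The points of $X$ have distinct coordinates $(\xi,y)$. So there is a smooth, compactly supported $g(\xi,y)$ such that $Qg$ has derivative $C_x$ at each $x\in X$, and has value $z-G_0(x)$ wherever a value is recorded. Then
$$G(x)=\big(\alpha Z\xi+h(P\xi),\ f(P\xi),\ \eta_2^{-1}\Lambda(P\xi)\psi(\eta_2u)+g(\xi,y)\big)$$
produces all answers for every sufficiently small $\eta_2>0$. Note that $f$ and $g$ do not depend on $\eta_2$.

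Let $\|x\|$ be the Euclidean norm of $(\xi,\tilde y,\tilde u)=(\xi,\eta_1y,\eta_2u)$. In these coordinates $G$ reads
$$(\alpha Z\xi,0,0)+\big(h(P\xi),\ \eta_1f(P\xi),\ \Lambda(P\xi)\psi(\tilde u)+\eta_2\,g(\xi,\tilde y/\eta_1)\big).$$
Choose first $\eta_1$ and then $\eta_2$ so small that the second summand has $C^2$-norm below $\delta/2$. Then (1) holds everywhere and $\|G(0)\|\le\delta/2$. Thus $G$ has a unique fixed point $x_*$, and $\|x_*\|\le1$. The first block of the fixed point equation gives $\varphi x_*=\zeta$. Finally, $\|x-x_*\|\ge|\pi(x-x_*)|\ge|\varphi x-\zeta|$. $\square$

The second auxiliary result restores (4) after small changes.

**Lemma 5** *Suppose a model separates a finite set of calls. Let $(\tilde\pi,\tilde Q)$ tend to $(\pi,Q)$, and let prescribed values $c_\ell$ and $c_{x,w}$ tend to $\ell(h\circ\varphi)$ and $wQ\Lambda(\varphi x)$. Then eventually there are $\tilde h,\tilde\Lambda\in C_c^\infty$, tending to $h,\Lambda$ in $C^2$, with*
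$$\ell(\tilde h\circ\tilde\varphi)=c_\ell,\qquad w\tilde Q\tilde\Lambda(\tilde\varphi x)=c_{x,w}.$$
*Here $h$ may be replaced by any element of $C_c^\infty(\mathbb R^p,\mathbb R^m)$. If $h$ and all $c_\ell$ have their values in $\mathcal R_j$, then so does $\tilde h$.*

**Proof:** By separation, the linear map $f\mapsto(\ell(f\circ\varphi))_\ell$ on scalar functions $f\in C_c^\infty$ is onto. It is therefore bijective on some finite-dimensional subspace. On that subspace it stays bijective, with bounded inverse, when $\varphi$ is replaced by a nearby $\tilde\varphi$. Apply this inverse to each component of the defects $c_\ell-\ell(h\circ\tilde\varphi)$, which tend to zero, and add the result to $h$. Components with zero defects remain unchanged. The same argument applies to the surjection $\Lambda\mapsto(wQ\Lambda(\varphi x))_{x,w}$. $\square$

We can now state the main result.

**Theorem 6** *There is an absolute constant $c$ with the following property. Suppose (2) holds. For every deterministic method of type $(p,q)$ and every $k\ge0$ there is a $C^\infty$ problem, admissible for some inner product norm, on which*
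$$\|x_j-x_*\|\ge2^{-c\,\mu\,2^{k/\mu}}\qquad\text{for all } j\le k .$$
*If the method is affine invariant, then $\mathcal E_k\ge2^{-c\mu2^{k/\mu}}$ for all $k$, and its uniform order is at most $2^{1/\mu}$.*

**Proof:** We answer the calls in phases $t=0,1,\dots$ of $\mu$ calls each. Part 1 splits the current model into $\mu+1$ models with different roots. Part 2 answers $\mu-1$ calls without excluding any of them. Part 3 selects one of the models, and Part 4 solves the resulting recurrence.

At the start of phase $t$ we have a compatible record, a model that fits and separates it, and a number $\varepsilon_t\in(0,1]$ with
$$\|h\|_{C^2}<\tfrac\delta4\big(1-2^{-t-1}\big),\qquad |\varphi x-\zeta|>\varepsilon_t\quad\text{for all }x\in X. \tag{6}$$
For $t=0$ take the empty record, $h=0$, $\Lambda=0$, $\varepsilon_0=1$, and any $\pi,Q$ as in Definition 3. By Lemma 4, every record constructed below comes from an admissible problem. Hence the next call always respects the limits $p$ and $q$.

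**Part 1** Let $\chi:\mathbb R^p\to[0,1]$ be smooth and radial, equal to $1$ for $|s|\le1/2$ and to $0$ for $|s|\ge1$. We can arrange $\|\chi\|_{C^2}\le c_0$ with an absolute constant $c_0\ge1$. Put
$$\gamma=\frac{\delta\,2^{-t-4}\varepsilon_t^2}{c_0},\qquad d(s)=\gamma\,\chi\Big(\frac{s-\zeta}{\varepsilon_t}\Big)e_1,\qquad \varepsilon_{t+1}=\frac{\gamma\alpha^L}{4\mu}. \tag{7}$$
With a matrix $\Delta\in\mathbb R^{m\times n}$, initially zero, consider
$$(\pi+\theta\Delta,\ Q,\ h+\theta d,\ \Lambda),\qquad\theta\in\{0,1/\mu,\dots,1\}, \tag{8}$$
and denote the roots by $\zeta_\theta$. We shall maintain the following properties after $j$ calls of the phase, for $0\le j\le L$.

- **(A)** The record is compatible. Each tuple (8) is a model that fits and separates it, and $\|h+\theta d\|_{C^2}<\frac\delta4(1-2^{-t-2})$.
- **(B)** The range of $\Delta$ lies in $\mathcal R_j$, $\Delta Q=0$, and $d$ has its values in $\mathcal R_{j+1}$.
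- **(C)** The roots $\zeta_\theta$ are more than $2\varepsilon_{t+1}$ apart. Each has distance greater than $\varepsilon_{t+1}$ from $\varphi x$ for all $x$ called before the phase.

By (B) we have $P\Delta=0$, so all these models share the same $\varphi$. They all fit if the one with $\theta=0$ fits and
$$\ell(d\circ\varphi)=\Delta z-\alpha Z\Delta a\qquad\text{for all recorded forward calls.} \tag{9}$$

Consider $j=0$. Property (B) is clear. By (6), $d$ vanishes near every $\varphi x$ with $x\in X$, which gives (9). Since $\|d\|_{C^2}\le\delta2^{-t-4}$, property (A) follows. By (5) we have $|\zeta_\theta-\zeta|\le4\gamma\le\varepsilon_t/2$. This gives the second half of (C). It also shows that
$$(\mathrm{id}-Kh)(\zeta_\theta)=\theta\gamma Ke_1 .$$
The map $\mathrm{id}-Kh$ has Lipschitz constant at most $3/2$. So the roots are at least $2\gamma\alpha^L/(3\mu)>2\varepsilon_{t+1}$ apart.

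**Part 2** Suppose (A)–(C) hold for some $j<L$ and the method makes its next call, at $x$. Surjectivity, separation and the strict inequalities above are open conditions. They survive all sufficiently small changes.

*Separating the new call.* Replace $\pi,\Delta,Q$ by $\pi T,\Delta T,T^{-1}Q$ with $T$ close to $I$. We want the old calls together with the new one to be separated. This amounts to finitely many conditions on $T$. Each can be met by some $T$, because $\varphi$ has rank $p$, $Q$ has rank $q$, and no point carries more than $p$ tangents or $q$ adjoints. Each condition therefore holds wherever a certain nonzero rational function of $T$, a suitable minor, does not vanish. So all of them hold for some $T$ arbitrarily close to $I$.

Lemma 5, applied to the old calls, restores (4) and (9) by arbitrarily small changes of $h$, $\Lambda$ and $d$. The values prescribed in (9) lie in $\mathcal R_{j+1}$, so (B) is kept. If the new call is redundant, nothing more has to be done.

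*Answering an adjoint.* Choose $b$ with $bQ=wQ\Lambda(\varphi x)$ and with $bv=wz$ for the tangents recorded at $x$. This is possible because $V_x\cap U=\{0\}$. All models fit the extended record, which is compatible.

*Answering a forward call.* Choose $z_0$ with
$$\pi z_0=\alpha Z\pi a+\ell(h\circ\varphi). \tag{10}$$
The space $\ker\pi\cap\ker\Delta$ contains $U$. By (2) and (B), its dimension is at least $n-m-j\ge q+L-j>q$. So it contains a vector $u_0\notin U$. If the call is a tangent, add elements of $U$ to $z_0$ and $u_0$ so that $wz_0=bv$ and $wu_0=0$ for all adjoints recorded at $x$.

Choose a row vector $\tau$ with $\tau Q=0$ and $\tau u_0=1$. For large $R$ we answer $z=z_0+Ru_0$. This answer satisfies (3) and fits the model with $\theta=0$. To keep the other models, put
$$\omega=\alpha Z\Delta a+\ell(d\circ\varphi)\in\mathcal R_{j+1},\qquad \Delta^+=\Delta+\frac{(\omega-\Delta z_0)\,\tau}{\tau z_0+R}.$$
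Then $\Delta^+z=\omega$ and $\Delta^+Q=0$. The range of $\Delta^+$ lies in $\mathcal R_{j+1}$, and $\Delta^+\to\Delta$ as $R\to\infty$.

Now consider the right side of (9) with $\Delta^+$ in place of $\Delta$. For each old call it tends to its former value. For the new call it equals $\omega-\alpha Z\Delta^+a$, which tends to $\ell(d\circ\varphi)$. In all cases it lies in $\mathcal R_{j+2}$. Neither the calls nor $\varphi$ depend on $R$. So for large $R$, Lemma 5 restores (9) by an arbitrarily small change of $d$ with values in $\mathcal R_{j+2}$.

In every case (A)–(C) now hold for $j+1$.

**Part 3** When the last call of the phase is made, separate it as in Part 2. That step did not use $j<L$. The phase has produced at most $\mu$ points $\varphi x$. By (C), each lies within $\varepsilon_{t+1}$ of at most one of the $\mu+1$ roots. Hence some $\zeta_\theta$ has distance greater than $\varepsilon_{t+1}$ from all of them.

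Keep only this model and rename it $(\pi,Q,h,\Lambda)$. If the pending call is redundant or an adjoint, answer it as in Part 2. Otherwise answer with a solution $z_0$ of (10), adjusted by an element of $U$ to satisfy (3). Then (6) holds for $t+1$.

**Part 4** Let $a_t=-\log_2\varepsilon_t$. By (7),
$$a_{t+1}=2a_t+t+B,\qquad a_0=0,\qquad B=10+\log_2(c_0\mu)+5L .$$
The solution is $a_t=(B+1)(2^t-1)-t$. After $t=\lfloor k/\mu\rfloor+1$ phases the points $x_0,\dots,x_k$ belong to $X$, and $a_t\le c\mu2^{k/\mu}$ with an absolute constant $c$. On the problem supplied by Lemma 4 the method receives exactly our answers. The first assertion now follows from (6).

Finally, choose $T$ with $\|Tx\|=|x|$ for all $x$. The problem $(T^{-1}F(T\,\cdot),0,I)$ is admissible for the Euclidean norm. On it an affine invariant method generates the points $T^{-1}x_j$, whose Euclidean errors are $\|x_j-x_*\|$. $\square$

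We record three consequences.

*Function values.* A method that uses only values is of type $(1,0)$, so we may take $\mu=\lceil n/2\rceil$. For $n\ge7$ the number $\rho=2^{1/\mu}$ satisfies $\rho^n(\rho-1)\le4(2^{1/4}-1)<1$. It is therefore smaller than $\rho_n$.

*Two-sided updates.* Suppose an iteration takes one value, one tangent and one adjoint at each iterate and does not return to earlier iterates. It is of type $(1,1)$. If it is affine invariant and $n\ge2$, its uniform order per iteration is at most $2^{3/\lfloor n/2\rfloor}$. This holds however the tangent and adjoint directions, the damping and the restarts are chosen.

*Complete Jacobians.* An invariant method of type $(p,q)$ with uniform order at least $\rho_n$ must have $p+q\ge n-O(n/\ln n)$. Thus it must be allowed nearly as many products at a single point as a whole Jacobian takes. Some restriction on $p+q$ is necessary in Theorem 6. Shamanskii's method [Sha67] is invariant, and with $n$ tangents and $j$ values per cycle it has order $(j+1)^{1/(n+j)}$ per call. For $j\approx n/\ln n$ this is $1+(1+o(1))\ln(n)/n$.

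## 3 Attainable orders

We first show that Theorem 6 gives the right order of magnitude for function values. The following cycle modifies minimal polynomial extrapolation [CJ76], whose published quadratic convergence proofs impose conditions on the iterates, see [Sid18]. Quadratic convergence in $n+1$ steps is not new in itself, compare the discussion in [KMT27, Section 2]. What we need is a cycle that involves no norm.

**Algorithm 7 (Clipped extrapolation)** *Given $x^0$, compute $x^{j+1}=G(x^j)$ and $r^j=x^j-x^{j+1}$ for $j=0,\dots,n$. Let $f(z)=\sum_j f_jz^j$ be the monic polynomial of least degree with $\sum_j f_jr^j=0$. Let $\hat f$, of degree $d$, be the monic factor of $f$ formed from its zeros of modulus at most $1/4$. Put*
$$g(z)=z^{n+1-d}\,\hat f(z)/\hat f(1),\qquad x^+=\sum_{j=0}^{n+1}g_jx^j ,$$
*and repeat the cycle from $x^+$.*

A cycle takes $n+1$ values. It is affine invariant, because $f$ depends only on linear relations and $g(1)=1$.

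**Lemma 8** *If the problem is admissible for a norm and $\|x^0-x_*\|\le1$, then*
$$\|x^+-x_*\|\le2^{-(n+1)}\|x^0-x_*\|^2 .$$

**Proof:** Put $N=G'(x_*)$, $e^j=x^j-x_*$ and $\kappa=\|e^0\|^2/(2-2\delta)$. By (1),
$$\|e^j\|\le\delta^j\|e^0\|,\qquad \|e^{j+1}-Ne^j\|\le\tfrac12\delta^{2j+1}\|e^0\|^2 .$$
Summation gives $\|e^j-N^je^0\|\le\kappa\delta^j$. For a power series $u$ let $[u]=\sum_j|u_j|\delta^j$. This norm is submultiplicative, and $\|u(N)\|\le[u]$ if $u$ is real. For real polynomials of degree at most $n+1$ we obtain
$$\Big\|\sum_ju_je^j-u(N)e^0\Big\|\le\kappa\,[u]. \tag{11}$$

Take $u=(z-1)f$, for which the sum in (11) vanishes. Write $u=\hat f\,\tilde f$. The real polynomial $\tilde f$ has at most $n+1-d$ zeros $\lambda$, all of modulus greater than $1/4$. Hence
$$[\tilde f]\,[1/\tilde f]\le\prod_\lambda\frac{|\lambda|+\delta}{|\lambda|-\delta}\le(5/3)^{n+1-d},$$
and so $\|\hat f(N)e^0\|\le\kappa[\hat f](5/3)^{n+1-d}$. Moreover $[\hat f]\le(5/16)^d$ and $|\hat f(1)|\ge(3/4)^d$. Therefore both $\|g(N)e^0\|$ and $\kappa[g]$ are at most
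$$\kappa\,(5/12)^d(5/48)^{n+1-d}\le\kappa\,(5/12)^{n+1}.$$
Now (11) with $u=g$ gives $\|x^+-x_*\|\le\frac{16}{15}(5/12)^{n+1}\|e^0\|^2$, which implies the assertion. $\square$

**Corollary 9** *The best uniform order of deterministic, affine invariant methods based on function values lies between $2^{1/(n+1)}$ and $2^{1/\lceil n/2\rceil}$. For $\nu\ge1$, the least $k$ for which such a method achieves $\mathcal E_k\le2^{-\nu}$ is*
$$\Theta\big(n\ln(1+\nu/n)\big),$$
*with constants independent of $n$ and $\nu$.*

**Proof:** After $t$ cycles the error is at most $2^{-(n+1)(2^t-1)}$, and it decreases within a cycle. Together with Theorem 6 this gives the bounds on the order. If $\nu\le n$, the first $\lceil\nu\rceil$ steps reach the accuracy $2^{-\nu}$. Otherwise $\lceil\log_2(1+\nu/n)\rceil$ cycles do. In both cases $k\le4n\log_2(1+\nu/n)$.

Conversely, let $\mathcal E_k\le2^{-\nu}$. Then $k\ge1$, since $\mathcal E_0=1$. If $k\le\lceil n/2\rceil$, Theorem 6 with $\mu=k$ gives $2ck\ge\nu\ge n\ln(1+\nu/n)$. Otherwise $\mu=\lceil n/2\rceil$ gives $\nu\le cn4^{k/n}$, and hence $n\ln(1+\nu/n)\le(2\ln(1+c)+\ln4)\,k$. $\square$

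It remains to attain $\rho_n$. For this we turn the constrained minimization problem that serves as a proof device in [GSW06] into an algorithm. Weighted least squares fits of past secant conditions have been used before, together with a Euclidean regularization [Joh88, BCT07]. Here the weights are error bounds which the method computes from linear relations alone.

**Algorithm 10 (Self-weighted secant method)** *Write $r_k=A_0^{-1}F(x_k)$, $s_j=x_{j+1}-x_j$, $y_j=r_{j+1}-r_j$ and $\omega_j=(j+1)\varepsilon_j^2$, where $\varepsilon_0=1$. Define*
$$|v|_k=\min\Big\{\Big(\sum_{j<k}\omega_j^2\lambda_j^2\Big)^{1/2}:\ \sum_{j<k}\lambda_jy_j=v\Big\},$$
*with $|v|_k=\infty$ if there is no such representation. Let $\Gamma_k=|r_k|_k+\varepsilon_k^2$, and let $\lambda$ be the minimizer for $v=r_k$. Put*
$$x_{k+1}=\begin{cases}x_k-\sum_{j<k}\lambda_js_j&\text{if }\Gamma_k\le\varepsilon_k,\\ x_k-r_k&\text{otherwise,}\end{cases}\qquad \varepsilon_{k+1}=\tfrac12\min\{\Gamma_k,\varepsilon_k\}.$$
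*The Euclidean variant also includes in the sums the pairs $s_{-i}=y_{-i}=e_i$ with $\omega_{-i}=1$, for $i=1,\dots,n$.*

The basic method is affine invariant, since the minimization problems do not change under the transformations. Let $M_k=\sum_{j<k}y_jy_j^T/\omega_j^2$. If $M_k$ is non-singular, then $|v|_k^2=v^TM_k^{-1}v$. The first case of the step then reads $x_{k+1}=x_k-H_kr_k$, where $H_k=(\sum_{j<k}s_jy_j^T/\omega_j^2)M_k^{-1}$ obeys the rank one update
$$H_{k+1}=H_k+\frac{(s_k-H_ky_k)\,y_k^TM_k^{-1}}{\omega_k^2+y_k^TM_k^{-1}y_k}.$$
While $M_k$ is singular one works in a basis of the span of the $y_j$. Once $A_0$ is factorized, a step costs one value of $F$ and $O(n^2)$ operations.

**Theorem 11**

*(i) For every problem and every norm for which it is admissible, Algorithm 10 satisfies*
$$\|x_k-x_*\|\le\varepsilon_k\le2^{-k},\qquad \liminf_{k\to\infty}|\ln\varepsilon_k|^{1/k}\ge\rho_n .$$

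*(ii) The Euclidean variant has uniform order at least $\rho_n$.*

**Proof:** We treat both cases together, with $\|\cdot\|=|\cdot|$ in (ii). Part 1 proves the error bound, and Part 2 excludes cancellation in $y_k$. Parts 3 and 4 adapt the determinant argument of [GSW06].

**Part 1** Let $W=(I-G'(x_*))^{-1}$, so that $\|W\|\le16/15$ and $\|W-I\|\le1/15$. Assume $\|x_j-x_*\|\le\varepsilon_j$ for $j\le k$. By (1) and $\varepsilon_{j+1}\le\varepsilon_j/2$,
$$\|x_j-x_*-Wr_j\|\le\varepsilon_j^2/30\quad(j\le k),\qquad \|s_j-Wy_j\|\le\varepsilon_j^2/24\quad(0\le j<k).$$
If $\Gamma_k\le\varepsilon_k$, then
$$x_{k+1}-x_*=(x_k-x_*-Wr_k)-\sum_{j<k}\lambda_j(s_j-Wy_j).$$
In case (ii) the terms with $j<0$ contribute at most $\frac1{15}(\sum_{j<0}\lambda_j^2)^{1/2}$. The Cauchy–Schwarz inequality gives
$$\|x_{k+1}-x_*\|\le\frac{\varepsilon_k^2}{30}+|r_k|_k\Big(\frac1{15^2}+\frac1{24^2}\sum_{j\ge0}\frac1{(j+1)^2}\Big)^{1/2}\le\frac{\Gamma_k}{11}.$$
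If $\Gamma_k>\varepsilon_k$, then $\|x_{k+1}-x_*\|\le\varepsilon_k/16$. In both cases $\|x_{k+1}-x_*\|\le\varepsilon_{k+1}/5$, which completes the induction. Since $\|r_j\|\le\frac{17}{16}\|x_j-x_*\|$, we also have $\|r_{k+1}\|\le\varepsilon_{k+1}$ and $\|y_k\|\le2\varepsilon_k$.

**Part 2** Let $Y$ be the span of all $y_j$. It contains every $r_k=-\sum_{j\ge k}y_j$. We claim that there is an index $k_1$ such that, for $k\ge k_1$, the $y_j$ with $j<k$ span $Y$ and
$$|r_{k+1}|_k\le\varepsilon_{k+1}. \tag{12}$$
In case (ii) we have $|\cdot|_k\le|\cdot|$, so $k_1=0$ will do.

In case (i), $|\cdot|_k^2$ is eventually a decreasing sequence of quadratic forms on $Y$. It converges to the square of a seminorm $|\cdot|_\infty$. Since $Y$ is finite-dimensional, $|v|_k\le|v|_\infty+\eta_k\|v\|$ on $Y$ with $\eta_k\to0$. By definition $|y_j|_\infty\le\omega_j$. Therefore
$$|r_{k+1}|_k\le\sum_{j>k}(j+1)\varepsilon_j^2+\eta_k\|r_{k+1}\|=o(\varepsilon_{k+1}),$$
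which proves the claim.

**Part 3** For $k\ge k_1$ let $D_k>0$ be the square root of the determinant of $M_k$ restricted to $Y$. Then $D_{k+1}^2=D_k^2(1+|y_k|_k^2/\omega_k^2)$. From (12) and $\Gamma_k\ge2\varepsilon_{k+1}$ we get
$$|y_k|_k\ge|r_k|_k-|r_{k+1}|_k\ge\varepsilon_{k+1}-\varepsilon_k^2 ,$$
and so
$$\varepsilon_{k+1}\le|y_k|_k+\omega_k\le\sqrt2\,(k+1)\,\varepsilon_k^2\,D_{k+1}/D_k. \tag{13}$$

From now on $C$ denotes constants that may depend on the problem in case (i), but only on $n$ in case (ii). The Euclidean lengths of the vectors $y_i/\omega_i$ with $i\le j$ sum to at most $C/\varepsilon_j$. By the Cauchy–Binet formula and Hadamard's inequality, $D_k$ is at most the sum, over all sets of $\dim Y$ indices below $k$, of the products of these lengths. The $i$-th largest index in such a set is at most $k-i$. Since $\dim Y\le n$ and $\varepsilon_j\le1$, it follows that
$$D_k\le C\prod_{i=1}^n\varepsilon_{k-i}^{-1}\qquad(k\ge n).$$
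Let $k_0\ge k_1$ and $k>k_0+n$. Multiply (13) over the steps $k_0,\dots,k-1$ and use $D_{k_0}\ge D_{k_1}$. This yields
$$\varepsilon_k\le C(2k)^k\prod_{j=k_0}^{k-n-1}\varepsilon_j .$$
In terms of $a_k=-\log_2\varepsilon_k$ we have
$$a_k\ge\sum_{j=k_0}^{k-n-1}a_j-Ck\ln(2k). \tag{14}$$

**Part 4** Let $1<\rho<\rho_n$. Then $\sum_{i>n}\rho^{-i}=1/(\rho^n(\rho-1))>1$. So there are $J>n$ and $\kappa>0$ with $\sum_{i=n+1}^J\rho^{-i}\ge1+\kappa$.

Since $a_j\ge j$, inequality (14) shows that $a_k$ grows at least quadratically. We may thus fix $k_0\ge\max\{k_1,1\}$ with $Ck\ln(2k)\le\kappa a_k$ for all $k\ge k_0$. For $k>k_0+J$, inequality (14) then gives $(1+\kappa)a_k\ge\sum_{i=n+1}^Ja_{k-i}$. As $a_k$ is increasing, induction yields
$$a_k\ge a_{k_0}\,\rho^{\,k-k_0-J}\qquad(k\ge k_0). \tag{15}$$
In case (ii), $k_0$ and $J$ depend only on $n$ and $\rho$. Letting $\rho$ tend to $\rho_n$ proves both assertions. $\square$

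Part (i) shows that the problem in Theorem 6 cannot in general be chosen independently of $k$. The two invariant methods can also be combined.

**Corollary 12** *There is an affine invariant method based on function values that has uniform order at least $2^{1/(n+1)}$ and r-order at least $\rho_n$ on every admissible problem.*

**Proof:** Let $\beta_k=\log_2a_k-k/(n+1)$, with $\beta_0=-\infty$, and let $i(k)=\lfloor\log_2(k+1)\rfloor$. If $\beta_k\ge-i(k)^2$, take one step of Algorithm 10. Otherwise run one cycle of Algorithm 7, with $\varepsilon_{k+j}=2^{-j}\varepsilon_k$ for $j\le n$ and $\varepsilon_{k+n+1}=2^{-(n+1)}\varepsilon_k^2$.

The first cycle ends with $\beta\ge0$. A later cycle does not decrease $\beta$, and a single step decreases it by less than $1$. Hence $\beta_k\ge-i(k')^2-1$ for consecutive decision indices $k'<k$. This gives the uniform order.

Parts 1–3 above require of the other steps only that $\|x_j-x_*\|\le\varepsilon_j$ and $\varepsilon_{j+1}\le\varepsilon_j/2$. So (14) holds along every sufficiently late run without cycles. Since $\rho_n^{n+1}=\rho_n^n+1>2$, we can choose $\rho$ with $2^{1/(n+1)}<\rho<\rho_n$. Take $J$ and $\kappa$ as in Part 4. The condition $Ck\ln(2k)\le\kappa a_k$ holds for large $k$ by the uniform bound.

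For large $i$ let $k_0$ be the first decision index with $i(k_0)\ge i$. As long as no cycle is started, (15) gives
$$\beta_k\ge\beta_{k_0}-J\ge-(i-1)^2-1-J\ge-i^2 .$$
Thus no further cycle is ever started, and (15) holds for all $k\ge k_0$. Letting $\rho$ tend to $\rho_n$ gives the r-order. $\square$

## 4 Conclusions

On each admissible problem, the r-order $\rho_n$ can be reached by an affine invariant rank one method, without derivatives and without independence of the steps. Uniformly over the class this is impossible for $n\ge7$. Deterministic invariant methods based on function values need $\Theta(n\ln(1+\nu/n))$ evaluations to guarantee $\nu$ binary digits. As $\nu\to\infty$, an inner product saves a factor at least proportional to $\ln n$. Tangents and adjoints do not remove this loss as long as their number at each point is at most a fixed fraction of $n$. In this sense the inner product in the update of [GSW06] cannot be dispensed with.

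The exact value of the best uniform order between $2^{1/(n+1)}$ and $2^{1/\lceil n/2\rceil}$ remains open, as does the case of randomized methods. The effect of rounding errors on Algorithms 7 and 10 has not been studied here.

## References

[BCT07] M. Bierlaire, F. Crittin, and M. Thémans. A multi-iterate method to solve systems of nonlinear equations. *European J. Oper. Res.*, 183:20–41, 2007.

[Bro65] C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*, 19:577–593, 1965.

[BWW73] R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.*, 20:327–341, 1973.

[CJ76] S. Cabay and L. W. Jackson. A polynomial extrapolation method for finding limits and antilimits of vector sequences. *SIAM J. Numer. Anal.*, 13:734–752, 1976.

[Deu04] P. Deuflhard. *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms*. Springer, 2004.

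[Gay79] D. M. Gay. Some convergence properties of Broyden's method. *SIAM J. Numer. Anal.*, 16:623–630, 1979.

[Gri12] A. Griewank. Broyden updating, the good and the bad! *Documenta Math.*, Extra Volume: Optimization Stories, 301–315, 2012.

[GS76] W. B. Gragg and G. W. Stewart. A stable variant of the secant method for solving nonlinear equations. *SIAM J. Numer. Anal.*, 13:889–903, 1976.

[GS78] D. M. Gay and R. B. Schnabel. Solving systems of nonlinear equations by Broyden's method with projected updates. In *Nonlinear Programming 3*, 245–281. Academic Press, 1978.

[GSW06] A. Griewank, S. Schlenkrich, and A. Walther. A quasi-Newton method with optimal r-order without independence assumption. Preprint, 2006.

[GW02] A. Griewank and A. Walther. On constrained optimization by adjoint based quasi-Newton methods. *Optim. Methods Softw.*, 17:869–889, 2002.

[Joh88] D. D. Johnson. Modified Broyden's method for accelerating convergence in self-consistent calculations. *Phys. Rev. B*, 38:12807–12813, 1988.

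[KMT27] J. Kumada, N. Marumo, and A. Takeda. Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. arXiv:2612.45875, 2027.

[NY83] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[OR00] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. SIAM, 2000.

[Sha67] V. E. Shamanskii. A modification of Newton's method. *Ukrainian Math. J.*, 19:118–122, 1967.

[Sid18] A. Sidi. A convergence study for reduced rank extrapolation on nonlinear systems. arXiv:1807.03199, 2018.

[Wol59] P. Wolfe. The secant method for simultaneous nonlinear equations. *Comm. ACM*, 2(12):12–13, 1959.
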